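# Exact State Evolution of Penalized Modified-CS with One Gaussian Matrix, and Its Long-Time Stability for Slow Support Change and Large Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified-CS reconstructs a sequence of sparse signals by feeding each support estimate into the next $\ell_1$ program. We study its penalized form when one Gaussian $n\times m$ matrix is used in every frame and the noise is Gaussian. The signal is independent of the matrix and has entries in a fixed finite set. As $n/m\to\delta\in(0,1)$, we find the exact limits of the reconstruction error and of the fractions of misses and extras. They are given by a scalar recursion with memory and two matrix equations. Over any fixed number of frames, this holds for all positive penalties, thresholds and noise levels, if the initial support estimate is independent of the matrix and occupies a fraction below $\delta$.

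Our main result is that the description holds simultaneously for $e^{cm}$ frames and forgets the initial estimate exponentially fast. This is proved for every $\delta$ above the support fraction, under two further conditions. The threshold must be a large enough constant. The initial support error, and the number of entries that are entering, leaving or small, must be below a small enough constant fraction of $m$.

## I. Introduction

Recursive sparse reconstruction recovers a sequence of sparse vectors frame by frame, using each estimate to help with the next. Modified-CS [2] leaves the previous support estimate unpenalized in the next $\ell_1$ program. Errors are fed back with the estimate, so the central question is how they behave over long times. Vaswani [1], and later Zhan and Vaswani [4], bounded them by time-invariant values under restricted isometry and bounded noise assumptions.

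These bounds do not reach the experiments in [1], where one Gaussian matrix with about three rows per nonzero entry is used in every frame. For a Gaussian matrix with the usual normalization, Theorem 1 of [1] asymptotically needs over 100 rows per nonzero entry. It also needs each new coefficient to exceed a multiple of the norm of the whole noise vector. The precise theory of the Lasso does not apply either, because the fed-back support is a discontinuous function of the same matrix.

In this work we compute the errors for a fixed Gaussian matrix, Gaussian noise and a finite signal alphabet. Each coordinate behaves like a scalar detector driven by correlated Gaussian noise and by its own past. Under slow support change, with a large threshold and an accurate start, this description stays valid for exponentially many frames.

### A. Related Work

Existing stability results are surveyed in [5]. The penalized form of modified-CS is studied in [3]. Exact asymptotics for a single Lasso were proved by Bayati and Montanari [6] and refined by Miolane and Montanari [7]. Message passing was applied to dynamic sparse recovery in [8]. The state evolution with side information in [9] takes that information to be independent of the matrix, and the analysis of reweighting in [10] uses fresh data at each step.

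Equations with memory are familiar from dynamical mean-field theory. They have been proved over bounded horizons for first-order methods [11]. The work closest to our Theorem 1 is [12], which treats finite sequences of first-order and saddle-point updates that share a matrix. For approximate message passing (AMP), [13] allows a number of iterations that grows polynomially with the dimension. We know of no earlier exact description of a support-feedback recursion with a fixed matrix over an exponential horizon.

Several ideas below have earlier sources. We solve the optimality conditions with AMP and then use a stability estimate, as in [6]. The convergence argument for AMP follows [6], [16]. The convex functional in Appendix A is modelled on the auxiliary problem of [20]. Separating a matrix-dependent mean from Gaussian fluctuations is in the spirit of [14], [15]. The coupling in Appendix C is that of [19].

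### B. Paper Organization

Sec. II defines the problem and summarizes the results, and Sec. III gives the signal model. Sec. IV treats a fixed number of frames. Sec. V contains the main result. Sec. VI concludes, and the longer proofs are in the Appendix.

## II. Notation, Problem Definition and Overview of Results

### A. Notation and Problem Definition

A prime denotes the transpose, $\|\cdot\|$ the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\triangle$ the symmetric difference. We write $\operatorname{clip}(z)=\max(-1,\min(1,z))$.

We observe
$$y_t=Ax_t+w_t,\qquad t\ge1. \tag{1}$$
The $n\times m$ matrix $A$ has i.i.d. $\mathcal N(0,1/n)$ entries. The $w_t\sim\mathcal N(0,\sigma^2I_n)$ are independent of each other and of $A$. The signal is deterministic, has support $N_t$, and has entries in a fixed finite set $\mathcal X$. Random signals independent of $(A,w)$ are covered by conditioning. We let $m\to\infty$ with $n/m\to\delta\in(0,1)$ and keep $\sigma,\lambda,\alpha>0$ fixed.

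**Algorithm 1 (penalized modified-CS).** Start from a set $T_1$. For $t\ge1$ compute
$$\hat x_t\in\arg\min_\beta\ \tfrac12\|y_t-A\beta\|^2+\lambda\|\beta_{T_t^c}\|_1,\qquad T_{t+1}=\hat N_t=\{i:|\hat x_{t,i}|>\alpha\}. \tag{2}$$

**Definition 1 (error statistic).** An error statistic $\mathcal E_t$ is either $\|\hat x_t-x_t\|^2/m$ or
$$\frac1m\sum_i\varphi\big(x_{t,i},\hat x_{t,i},1\{i\in\hat N_t\}\big),$$
where $|\varphi|\le1$ and $\varphi$ is 1-Lipschitz in its second argument. The fraction of misses, $|N_t\setminus\hat N_t|/m$, and the fraction of extras, $|\hat N_t\setminus N_t|/m$, are examples.

### B. Overview of Results

Theorem 1 identifies every error statistic after a fixed number of frames when $T_1$ is independent of $A$. It cannot be restarted at a later frame, since $T_t$ depends on $A$.

Lemma 2 removes this obstacle. For a typical $A$, it describes the algorithm from *every* starting set at once, whenever certain deterministic equations have a bounded solution. The matrix enters these equations only through one linear relation between mean vectors.

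Lemma 3 shows that, under slow support change and a large threshold, the equations have a solution that forgets the starting set. Together these results give Theorem 2.

## III. Signal Model for Studying Stability

Theorem 1 and Lemma 2 need no model of signal change. The long-time results use the following one.

**Signal Model 1** (parameters $\rho,\kappa$). For every $t\ge1$:

1. *(support size)* $\big||N_t|-\rho m\big|\le\kappa m$.
2. *(slow change)* At most $\kappa m$ indices $i\in N_t\cup N_{t+1}$ have $\min(|x_{t,i}|,|x_{t+1,i}|)<2\alpha$.

The exceptional entries are arbitrary. They may sit at the noise level or at the threshold for any length of time, and their signs may persist.

In the model of [1], the support has size $S_0$, there are $S_a$ additions and $S_a$ removals per frame, and magnitudes move at rate $r$ between $0$ and $M$. It satisfies Signal Model 1 when $S_0=\rho m$, $M\ge2\alpha$ and $2S_a\lceil2\alpha/r\rceil\le\kappa m$.

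## IV. State Evolution of Modified-CS

Call $(\Lambda,\Theta)$ *admissible* if both are lower triangular $L\times L$ matrices with positive diagonals. In the next definition, symbols such as $x_t$ denote scalars.

**Definition 2 (scalar recursion).** Let $x,\mu\in\mathbb R^L$ and $b_1\in\{0,1\}$. Let $\zeta\sim\mathcal N(0,I_L)$ and $Z=\Lambda\zeta$. For $t=1,\dots,L$ put
$$\begin{aligned}
z_t&=x_t+\mu_t+Z_t-\sum_{s<t}\Theta_{ts}v_s, & v_t&=(1-b_t)\operatorname{clip}(z_t/\Theta_{tt}),\\
\hat x_t&=z_t-\Theta_{tt}v_t, & b_{t+1}&=1\{|\hat x_t|>\alpha\}.
\end{aligned}\tag{3}$$
The error is $h=\hat x-x=\mu+Z-\Theta v$.

The bit $b_t$ stands for membership in $T_t$, and $v_t$ is a subgradient of $(1-b_t)|\cdot|$ at $\hat x_t$.

**Definition 3 (state equations).** Let $(x,b_1)\sim\nu$ be independent of $\zeta$, and let $\mu=0$. The state equations are
$$\Lambda\Lambda'=\sigma^2I+\delta^{-1}\mathbb E[hh'],\qquad (I-\lambda\Theta^{-1})\Lambda=\delta^{-1}\mathbb E[h\zeta']. \tag{4}$$
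The prediction $\mathsf e_L(\nu)$ is $\mathbb Eh_L^2$ or $\mathbb E\varphi(x_L,\hat x_L,b_{L+1})$, according to the statistic.

Gaussian integration by parts in the diagonal of the second equation gives
$$\mathbb P(\hat x_t\ne0)=\delta(1-\lambda/\Theta_{tt})<\delta. \tag{5}$$

**Lemma 1 (existence).** If $\nu$ is a law on $\mathcal X^L\times\{0,1\}$ with $\nu(b_1=1)<\delta$, then (4) has an admissible solution.

*Proof:* See Appendix A.

### A. State evolution result

**Theorem 1 (fixed number of frames).** On $\{\nu:\nu(b_1=1)<\delta\}$, the prediction $\mathsf e_L(\nu)$ is continuous and does not depend on the solution chosen.

Fix $L$, a statistic, and $\eta,\gamma>0$. There is $c>0$ such that the following holds for large $m$. Let $T_1$ be deterministic with $|T_1|\le(\delta-\eta)m$, and let $\nu$ be the empirical law of $(x_{1,i},\dots,x_{L,i},1\{i\in T_1\})$. Then
$$\mathbb P\big(|\mathcal E_L-\mathsf e_L(\nu)|>\gamma\big)\le e^{-cm}.$$

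*Proof:* See Appendix B.

### B. Discussion

For $L=1$ and $T_1=\emptyset$, (4) reduces to the Lasso equations of [6]. The off-diagonal entries record the effect of reusing the matrix. Errors that persist make the effective noise $Z$ correlated in time, and earlier shrinkage returns through $\Theta$.

A coordinate that has always been in the support estimate has $v=0$, so its error is centered Gaussian. A coordinate outside the estimate is shrunk by $\Theta_{tt}$. This quantifies the bias discussed in [1].

## V. Stability of the State Evolution

We now condition on $A$. Each index $i$ runs its own copy of (3), with its own signal values, its own offsets $\mu_{t,i}$, and $b_{1,i}=1\{i\in T_1\}$. Write $\mathbb E_i$ and $\operatorname{Cov}_i$ for moments in copy $i$. Let $\mu_t,\bar h_t,\bar v_t\in\mathbb R^m$ collect the offsets and the means at time $t$.

**Definition 4 (conditional equations).** The unknowns are $(\mu,\Lambda,\Theta)$, and the equations are
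$$\Lambda\Lambda'=\sigma^2I+\frac1n\sum_i\operatorname{Cov}_i(h),\qquad (I-\lambda\Theta^{-1})\Lambda=\frac1n\sum_i\mathbb E_i[h\zeta'], \tag{6}$$
$$\lambda\bar v_t+A'A\bar h_t=0,\qquad 1\le t\le L. \tag{7}$$
The conditional prediction $\bar{\mathsf e}_L$ is the average over $i$ of $\mathbb E_ih_L^2$, or of $\mathbb E_i\varphi(x_L,\hat x_L,b_{L+1})$.

**Lemma 2 (every starting set).** Fix $L$, a statistic, $\gamma>0$, and a compact set $\mathcal K$ of admissible pairs. There is $c>0$ such that, for large $m$, every $A$ outside a set of probability $e^{-cm}$ has the following property. For every signal, every $T_1$, and every solution of (6)–(7) with $(\Lambda,\Theta)\in\mathcal K$ and $\max_t\|\mu_t\|\le\sqrt m$,
$$\mathbb P\big(|\mathcal E_L-\bar{\mathsf e}_L|>\gamma\ \big|\ A\big)\le e^{-cm}.$$

*Proof:* See Appendix B.

For $0<\rho<\delta$, let $(\tau,\vartheta)$ be the positive solution of
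$$\tau^2=\sigma^2+\frac{\rho\tau^2+(1-\rho)\mathbb E(|\tau\zeta_1|-\vartheta)_+^2}{\delta},\qquad \frac\lambda\vartheta=1-\frac{\rho+(1-\rho)\mathbb P(|\tau\zeta_1|>\vartheta)}{\delta}. \tag{8}$$
This is (4) for one frame with an exact support estimate. Appendix C shows that the solution exists and is unique.

**Lemma 3 (forgetting).** Let $0<\rho<\delta$. There is $C_0=C_0(\delta,\rho,\sigma,\lambda)$ such that, for every small enough $\epsilon>0$, there are $a_0,C,c>0$ with the following property. They depend only on $\delta,\rho,\sigma,\lambda,\epsilon$.

Assume Signal Model 1 with $\kappa\le\epsilon^7$, and let $\alpha\ge\epsilon^{-7}$. For large $m$ and every $A$ outside a set of probability $Le^{-cm}$, each $T_1$ with $|T_1\triangle N_1|\le\epsilon^6m$ has a solution of (6)–(7) such that:

1. $\|\mu_t\|\le\epsilon^2\sqrt m$, and all entries of $\Lambda-\tau I$ and $\Theta-\vartheta I$ are at most $2\epsilon$ in magnitude.
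2. The predictions $\bar{\mathsf e}_L$ for any two such sets $T_1$ differ by at most $Ce^{-a_0L}$.
3. The predicted fraction of misses plus extras is at most $C_0\epsilon^7$, and the predicted squared error is within $C_0\epsilon$ of $\delta(\tau^2-\sigma^2)$.

*Proof:* See Appendix C.

### A. Stability result

Let $\nu_{t,L}$ be the empirical law of $(x_{t-L+1,i},\dots,x_{t,i},1\{i\in N_{t-L+1}\})$. It depends only on the last $L$ frames of the signal.

**Theorem 2 (exponentially many frames).** Let $0<\rho<\delta$ and $\eta>0$. There are $\kappa,\alpha_0,a_0,C>0$, depending only on $\delta,\rho,\sigma,\lambda,\eta$, with the following property. Assume that

1. *(threshold)* $\alpha\ge\alpha_0$;
2. *(signal)* Signal Model 1 holds with parameters $\rho,\kappa$;
3. *(initial time)* $|T_1\triangle N_1|\le\kappa m$, where $T_1$ may depend on $A$ but not on the noise.

Then for every statistic, $L\ge1$ and $\gamma>0$ there is $c>0$ such that, for large $m$ and with probability at least $1-e^{-cm}$:

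1. For all $L\le t\le e^{cm}$,
$$|\mathcal E_t-\mathsf e_L(\nu_{t,L})|\le Ce^{-a_0L}+\gamma. \tag{9}$$
2. For all $t\le e^{cm}$, we have $|\hat N_t\triangle N_t|\le\eta m$, and $\|\hat x_t-x_t\|^2/m$ is within $\eta$ of $\delta(\tau^2-\sigma^2)$.

*Proof:* Choose $\epsilon$ small enough for Lemma 3 and such that $(C_0+2)\epsilon\le\min(1,\eta)$ and $\rho+\epsilon<\delta$. Put $\kappa=\epsilon^7$ and $\alpha_0=\epsilon^{-7}$. For small $c$, a union bound makes Lemma 3 available for all windows of length $1$ or $L$ up to time $e^{cm}$.

Given $A$ and the earlier noise, the set $T_t$ is fixed and the later noise keeps its law. Lemma 2 can therefore be applied from any frame.

Suppose $|T_t\triangle N_t|\le\epsilon^6m$. Apply both lemmas to the single frame $t$, with tolerance $\epsilon^7$. Except with exponentially small probability, the second claim holds at $t$ and $|\hat N_t\triangle N_t|\le(C_0+1)\epsilon^7m$. Since $|N_t\triangle N_{t+1}|\le\kappa m$, it follows that $|T_{t+1}\triangle N_{t+1}|\le\epsilon^6m$. Induction and a union bound prove the second claim.

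For the first claim, run a second copy of Algorithm 1 on frames $t-L+1,\dots,t$, started from $N_{t-L+1}$. By Lemma 2, each copy is within $\gamma/3$ of its conditional prediction. By Lemma 3, the two predictions differ by at most $Ce^{-a_0L}$. By Theorem 1, the second copy is within $\gamma/3$ of $\mathsf e_L(\nu_{t,L})$. A union bound over $t$, with a smaller $c$, finishes the proof. ∎

**Corollary 1 (steady state).** Take the constants of Theorem 2, with $\alpha\ge\alpha_0$ and $T_1=N_1$. Let the coordinates of the signal be i.i.d. copies of a stationary $\mathcal X$-valued process $X$ with $\mathbb P(X_1\ne0)=\rho$ and
$$\mathbb P\big((X_1,X_2)\ne(0,0),\ \min(|X_1|,|X_2|)<2\alpha\big)<\kappa.$$
Let $\mathsf e_t$ be the prediction for the law of $(X_1,\dots,X_t,1\{X_1\ne0\})$. Then $\mathsf e_t$ has a limit $\mathsf e_\infty$, and $|\mathsf e_t-\mathsf e_\infty|\le Ce^{-a_0t}$. For every $\gamma>0$ there is $c>0$ such that, for large $m$,
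$$\mathbb P\Big(\max_{t\le e^{cm}}|\mathcal E_t-\mathsf e_t|>\gamma\Big)\le e^{-cm}.$$

*Proof:* Fix $L$. By Hoeffding's inequality, Signal Model 1 holds and $\nu_{t,L}$ stays near its limit for exponentially many frames. Comparing Theorems 1 and 2 at a fixed $t\ge L$ gives $|\mathsf e_t-\mathsf e_L|\le Ce^{-a_0L}$. Now take $L$ large, and use Theorem 1 for $t<L$ and Theorem 2 for $t\ge L$. ∎

### B. Discussion

The constants $\kappa$ and $\alpha_0$ are fixed before $L$ and $\gamma$. The right side of (9) can thus be made arbitrarily small while a positive fraction of the entries changes in every frame.

Any ratio of measurements to nonzero entries above one is allowed. As $\lambda\to\infty$, the value $\delta(\tau^2-\sigma^2)$ tends to $\sigma^2\rho/(1-\rho/\delta)$, the error of least squares on the true support. Corollary 1 allows random numbers of additions and random growth rates, a case left open in [1].

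The exponential order of the horizon is the best possible. The optimality conditions give $\|A'w_t\|\le\lambda\sqrt m+\|A\|^2\|\hat x_t-x_t\|$. For a typical $A$, any fixed bound on the normalized error is therefore violated with probability at least $e^{-C'm}$ in each frame, for some constant $C'$.

### C. Limitations

Theorem 2 is perturbative. Its constants are not explicit, and it does not locate the onset of instability observed in [1]. We treat the penalized program with a single threshold. The constrained program, add-LS-del, LS-CS and non-Gaussian matrices are not covered.

## VI. Conclusions

With one Gaussian matrix and Gaussian noise, the errors of penalized modified-CS follow the state equations (4). Under slow support change, a large threshold and an accurate start, they do so for exponentially many frames. Lemma 2 uses no smallness assumption, so extending the long-time result is a question about the deterministic system (6)–(7).

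## Appendix

### A. Proof of Lemma 1

We construct row $t$ of $\Lambda$ and $\Theta$ from the earlier rows. In this proof, $\langle f,g\rangle=\mathbb E[fg]/\delta$, with norm $\|\cdot\|$. Let $\mathcal G$ be the σ-field generated by $x,b_1,\zeta_1,\dots,\zeta_{t-1}$. Let $h_<$ and $Z_<$ collect the earlier variables, and put
$$\Sigma=\mathbb EZ_<Z_<'=\sigma^2I+\langle h_<,h_<'\rangle.$$
We have $\mathbb P(b_t=1)<\delta$, by hypothesis if $t=1$ and by (5) otherwise.

For a square-integrable $g$, measurable with respect to $\mathcal G$ and $\zeta_t$, define
$$p=\Sigma^{-1}\langle h_<,g\rangle,\qquad q=\Sigma^{-1}\langle Z_<,g\rangle,\qquad s=\big(\sigma^2+\|g\|^2-p'\Sigma p\big)^{1/2},$$
$$J(g)=\tfrac12\big(s-\langle\zeta_t,g\rangle\big)_+^2+\tfrac12(p-q)'\Sigma(p-q)+\lambda\langle1-b_t,|x_t+g|\rangle.$$
The quadratic form $\|g\|^2-p'\Sigma p$ dominates both $\|g-\mathbb E[g|\mathcal G]\|^2$ and a positive multiple of $\|g\|^2$. In particular, $J$ is convex and continuous.

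Put $\tilde\zeta=\zeta_t(b_t+(1-b_t)1\{|\zeta_t|>R\})$. It has zero mean given $\mathcal G$, and $\|\tilde\zeta\|<1$ for large $R$. Hence
$$\langle\zeta_t,g\rangle\le\|\tilde\zeta\|\,s+R\langle1-b_t,|g|\rangle.$$
So $J$ has bounded sublevel sets, and it has a minimizer $g$. With $k=(1-\langle\zeta_t,g\rangle/s)_+$, there is a subgradient $v$ of $(1-b_t)|\cdot|$ at $x_t+g$ such that
$$\lambda v=k(s\zeta_t-g+p'h_<)+(p-q)'(Z_<-h_<). \tag{10}$$

We claim that $k>0$. Otherwise $v$ is a linear combination of $v_1,\dots,v_{t-1}$. The event $\Omega=\{b_t=1\}\cup\{|v|=1\}$ then lies in $\mathcal G$, and $g=-x_t$ outside it. Thus $\langle\zeta_t,g\rangle\le s\sqrt{\mathbb P(\Omega)/\delta}$.

If the combination is zero, then $\mathbb P(\Omega)=\mathbb P(b_t=1)<\delta$. If not, let $v_j$ be its last term with a nonzero coefficient. On $\{b_j=0,\ |z_j|<\Theta_{jj}\}$, given the earlier variables, $v$ is a nonconstant affine function of $\zeta_j$. So $v\notin\{0,\pm1\}$ almost surely there, and $\mathbb P(\Omega)\le\mathbb P(\hat x_j\ne0)<\delta$. Both cases contradict $k=0$.

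Set $h_t=g$, $v_t=v$ and $Z_t=p'Z_<+s\zeta_t$. The first equation of (4) then holds. Extend $D=I-\lambda\Theta^{-1}$ by the row $(q'-(1-k)p',\ 1-k)$. Direct multiplication gives $\langle h,Z'\rangle=D\,\mathbb EZZ'$, which is the second equation of (4).

Finally, (10) says that $\lambda v_t=((I-D)(Z-h))_t$. With $\Theta=\lambda(I-D)^{-1}$ we get $\Theta_{tt}=\lambda/k>0$ and $h=Z-\Theta v$. Together with the subgradient condition, this is (3). ∎

### B. Proof of Theorem 1 and Lemma 2

We use two known results. The first is Gaussian concentration [21]: if a set has standard Gaussian measure at least $1/2$, its $r$-neighbourhood has measure at least $1-e^{-r^2/2}$. The second is state evolution for matrix-valued AMP [17], [18].

**Fact.** Let $G$ be distributed as $A$. Let $W\in\mathbb R^{n\times L}$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, and let $\mathbf Z^0\in\mathbb R^{m\times L}$ have i.i.d. centered Gaussian rows. Take the three independent. Let $\ell_1,\dots,\ell_m$ be labels from a fixed finite set, with frequencies converging to the law of $\ell$. Let each $\phi_k(\cdot,\ell):\mathbb R^L\to\mathbb R^L$ be Lipschitz.

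Define centered jointly Gaussian vectors $Z^k$, independent of $\ell$, as follows. The vector $Z^0$ is distributed as a row of $\mathbf Z^0$ and is independent of the others, and
$$\mathbb EZ^{k+1}(Z^{j+1})'=\sigma^2I+\delta^{-1}\mathbb E\,\phi_k(Z^k,\ell)\phi_j(Z^j,\ell)'. \tag{11}$$
Put $D_k=\delta^{-1}\mathbb E\nabla\phi_k(Z^k,\ell)$. Let $\mathbf\Phi^k$ have rows $\phi_k(\mathbf Z^k_i,\ell_i)$, and iterate from $\mathbf R^{-1}=0$:
$$\mathbf R^k=W-G\mathbf\Phi^k+\mathbf R^{k-1}D_k',\qquad \mathbf Z^{k+1}=G'\mathbf R^k+\mathbf\Phi^k. \tag{12}$$
For fixed $K$, the empirical law of $(\ell_i,\mathbf Z_i^0,\dots,\mathbf Z_i^K)$ converges in probability, in 2-Wasserstein distance, to the law of $(\ell,Z^0,\dots,Z^K)$. Also, $(\mathbf R^k)'\mathbf R^j/n$ converges in probability to the matrix in (11).

**Step 1: approximate optimality.** Fix $\delta'<\delta$. There is $C$ such that, for large $m$ and with probability at least $1-e^{-m}$,
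$$\|A\|\le C,\qquad \|d\|\le C\|Ad\|+C\|d_{U^c}\|_1/\sqrt m\quad\text{for all } d \text{ and all } |U|\le\delta'm. \tag{13}$$

To see this, take $\delta''\in(\delta',\delta)$ and $C_1$ with $\mathbb P(\|A\|>C_1)\le e^{-2m}$. For a unit vector $d$, $\mathbb P(\|Ad\|\le2r)\le(2\sqrt e\,r)^n$. The $\delta''m$-sparse unit vectors have an $(r/C_1)$-net of size at most $2^m(3C_1/r)^{\delta''m}$. For small $r$, a union bound gives $\|Ad\|\ge r\|d\|$ for all such sparse $d$. For general $d$, keep $U$ and the $\lfloor(\delta''-\delta')m\rfloor$ largest other entries. The remainder has norm at most $C\|d_{U^c}\|_1/\sqrt m$, which proves (13).

Now let $v$ be a subgradient of $\|\beta_{T^c}\|_1$ at $\beta$, and put $e=A'(y-A\beta)-\lambda v$. Suppose $U=T\cup\{i:|v_i|\ge1-\gamma_0\}$ has at most $\delta'm$ elements. Moving from $\beta$ to $\beta+d$ raises the objective in (2) by at least
$$\tfrac12\|Ad\|^2+\lambda\gamma_0\|d_{U^c}\|_1-\|e\|\|d\|\ \ge\ \min\Big(\frac{\|d\|^2}{8C^2},\frac{\lambda\gamma_0\sqrt m\,\|d\|}{2C}\Big)-\|e\|\|d\|. \tag{14}$$
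So if $\|e\|=o(\sqrt m)$, every minimizer is within $o(\sqrt m)$ of $\beta$.

**Step 2: a common formulation.** A *label* is a triple $\ell=(x,\mu,b_1)$. A *type* is a law $\nu$ of labels together with an admissible pair. Laws carry the weak topology.

For Theorem 1, take $\mu=0$ and $\psi=v$. For Lemma 2, take $\psi=v-\mathbb E[v|\ell]$; we call this the *centered case*. In both cases put $\phi=Z-\Theta\psi$.

Fix a type for which (4) holds with $\phi$ in place of $h$, and write $\Sigma=\Lambda\Lambda'$. Equation (5) holds for it. The outputs of (3) are jointly continuous in $(Z,\ell,\Theta)$ wherever no $|\hat x_t|$ equals $\alpha$. This event has probability one, because $z_t$ has a density given the past. Thus $\psi$ is bounded and almost surely continuous.

Consider labels $\ell_1,\dots,\ell_m$ and parameters whose empirical type is near the fixed one. Let $W$ have columns $w_1,\dots,w_L$. Given $\mathbf Z\in\mathbb R^{m\times L}$, compute $\mathbf\Psi$ and $\mathbf\Phi$ row by row. Call $\mathbf Z$ an *$\eta$-solution* if

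- the empirical law of $(\ell_i,\mathbf Z_i)$ is within $\eta$ of $\nu\otimes\mathcal N(0,\Sigma)$ in the bounded-Lipschitz metric;
- $\big|\|\mathbf Z\|_F^2/m-\operatorname{tr}\Sigma\big|\le\eta$;
- $\|A'(W-A\mathbf\Phi)-\lambda\mathbf\Psi\|_F\le\eta\sqrt m$.

**Step 3: convergence of the Gaussian recursion.** Use $\phi_k=\phi$ in (11), with $Z^0\sim\mathcal N(0,\Sigma)$. Then every $Z^k$ has covariance $\Sigma$. We show by induction on $t$ that
$$e_t:=\limsup_k\mathbb E(Z_t^{k+1}-Z_t^k)^2=0.$$

Take a subsequence that attains the limit superior and along which $(Z^{k-1},Z^k)$ converges in law to $(Z,Z^*)$. By the induction hypothesis, the two vectors agree before time $t$. Given their common past and $\ell$, both values of $\phi_t$ are the same function $f$ of correlated standard Gaussians $\zeta_t$ and $\zeta_t^*$. Its derivative is $\Lambda_{tt}1\{\hat x_t\ne0\}$.

Hermite expansion, with $1-r^j\le j(1-r)$ for $|r|\le1$, gives
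$$\mathbb E\big(f(\zeta_t)-f(\zeta_t^*)\big)^2\le\mathbb E\big[(df/d\zeta_t)^2\big]\;\mathbb E(\zeta_t-\zeta_t^*)^2.$$
By (11), $e_t\le\delta^{-1}\mathbb P(\hat x_t\ne0)\,e_t$. By (5), $e_t=0$.

**Step 4: an independent matrix.** Choose $K$ so that
$$\mathbb E\|Z^{K+1}-Z^K\|^2=\delta^{-1}\mathbb E\|\phi(Z^K,\ell)-\phi(Z^{K-1},\ell)\|^2$$
is small. Partition the labels into finitely many cells with $\nu$-null boundaries. All cells have small diameter, except one of small mass. Replace each label by a representative of its cell, and mollify $v$ in $Z$. In the centered case, subtract at iteration $k$ the exact mean given the cell, under the law of $Z^k$. This defines Lipschitz maps $\psi_k$ and $\phi_k=Z-\Theta\psi_k$.

Keep $K$ fixed and refine the approximation. By induction and bounded convergence, the covariances (11) tend to those of Step 3. Moreover,
$$D_k=\delta^{-1}\mathbb E[\phi_k\,(Z^k)']\operatorname{Cov}(Z^k)^{-1}\to I-\lambda\Theta^{-1}.$$

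Put $\mathbf U=W-G\mathbf\Phi^K=\mathbf R^K-\mathbf R^{K-1}D_K'$. By (12),
$$G'\mathbf U=(\mathbf Z^{K+1}-\mathbf\Phi^K)-(\mathbf Z^K-\mathbf\Phi^{K-1})D_K'.$$
By the Fact, with probability tending to one, this is within an arbitrarily small multiple of $\sqrt m$ of
$$\lambda(\mathbf Z^K-\mathbf\Phi^K)(\Theta^{-1})'=\lambda\mathbf\Psi^K.$$

For actual labels near the fixed type, choose a vector of cells that has the limiting frequencies, up to rounding, and gives the correct cell for all but a small fraction of indices. By boundedness and almost sure continuity of $\psi$, returning to the actual labels and maps changes $\mathbf\Psi^K$ and $\mathbf\Phi^K$ by a small multiple of $\sqrt m$. Hence, for any $\eta$, suitable choices make $\mathbf Z^K$ an $(\eta/2)$-solution for $G$ with probability tending to one.

For Theorem 1, apply Gaussian concentration. Outside probability $e^{-cm}$, the pair $(\sqrt nA,W)$ is within a small multiple of $\sqrt m$ of a pair that has such a solution. The same $\mathbf Z^K$ is then an $\eta$-solution for $(A,W)$.

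**Step 5: all labels at once, in the centered case.** Run (12) twice with the same $G$ and independent $(W,\mathbf Z^0)$, and mark the second run by $\sharp$. Apply the Fact with $2L$ columns. Each $\phi_k$ has mean zero given the cell, so by induction all covariances between the two runs vanish. Therefore
$$\|(\mathbf\Phi^K)'\mathbf\Phi^{K\sharp}\|_F+\|\mathbf U'\mathbf U^\sharp\|_F=o(m)\quad\text{in probability}. \tag{15}$$

Let $\mathcal A$ be the event that the estimates of Step 4 hold for the vector of cells and that $\|\mathbf\Phi^K\|_F^2+\|\mathbf U\|_F^2\le Cm$. Put
$$S_1=\mathbb E[1_{\mathcal A}\mathbf\Phi^K(\mathbf\Phi^K)'\mid G],\qquad S_2=\mathbb E[1_{\mathcal A}\mathbf U\mathbf U'\mid G].$$
Then
$$\|S_1\|_F^2=\mathbb E\big[1_{\mathcal A}1_{\mathcal A^\sharp}\|(\mathbf\Phi^K)'\mathbf\Phi^{K\sharp}\|_F^2\mid G\big],$$
and similarly for $S_2$. By (15), for some $\varepsilon_m\to0$, the matrices $G$ with
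$$\mathbb P(\mathcal A\mid G)\ge0.9,\qquad \|S_1\|_F+\|S_2\|_F\le\varepsilon_mm \tag{16}$$
have measure at least $1/2$. By permutation invariance, this holds for every vector of cells with the chosen frequencies.

There are only exponentially many such vectors. By Gaussian concentration there is a constant $C_2$ such that, outside probability $e^{-m}$, *for each of them* we can write $A=G+E$, where $G$ satisfies (16) and $\|E\|_F\le C_2$. For fixed $G$ and $E$,
$$\mathbb E\big[1_{\mathcal A}(\|E\mathbf\Phi^K\|_F^2+\|E'\mathbf U\|_F^2)\big]=\operatorname{tr}(E'ES_1)+\operatorname{tr}(EE'S_2)\le C_2^2\varepsilon_mm.$$

Since
$$A'(W-A\mathbf\Phi^K)=G'\mathbf U+E'\mathbf U-A'E\mathbf\Phi^K,$$
a $(3\eta/4)$-solution for $A$ exists on a set of $W$ of measure at least $1/2$. Concentration in $W$ gives an $\eta$-solution outside probability $e^{-cm}$.

**Step 6: back to the algorithm.** Consider a sequence $m\to\infty$ of $\eta$-solutions with $\eta\to0$ and with types converging to the fixed one. By (5), we can choose $\gamma_0>0$ and $\delta'$ such that
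$$\mathbb P(b_t=1\text{ or }|v_t|\ge1-\gamma_0)<\delta'<\delta\quad\text{for all } t\le L.$$
Assume (13). In the centered case, also assume (7) and $\|\mu_t\|\le\sqrt m$.

Let $\hat x^\circ_t,v^\circ_t,T^\circ_t$ be the row-by-row outputs of (3). In the centered case, (7) cancels the contribution of the means. So in both cases
$$\|A'(y_t-A\hat x_t^\circ)-\lambda v_t^\circ\|=o(\sqrt m).$$

Suppose $|T_t\triangle T_t^\circ|=o(m)$, as is true for $t=1$. Change $v_t^\circ$ on this difference so that it is a subgradient for $T_t$. The change has norm $o(\sqrt m)$, so (14) gives $\|\hat x_t-\hat x_t^\circ\|=o(\sqrt m)$. The limiting law has no atom at $\pm\alpha$, so $|T_{t+1}\triangle T_{t+1}^\circ|=o(m)$.

By induction, every bounded statistic differs from its prediction by $o(1)$. For the squared error, the first two properties of an $\eta$-solution make the squared entries of $\mathbf\Phi$ uniformly integrable. In the centered case, $\|\bar h_t\|^2/m$ is bounded, so the cross term with $\bar h_t$ tends to $\mathbb E[\bar h_t\phi_t]=0$. The squared error therefore also matches its prediction.

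Thus, for each $\gamma$, every type satisfying the equations has a neighbourhood in which the asserted probability bound holds. Two predictions attached to laws in one such neighbourhood differ by at most $2\gamma$. This gives uniqueness and continuity of $\mathsf e_L$. Lemma 1 and a finite cover of $\{\nu:\nu(b_1=1)\le\delta-\eta\}$ then prove Theorem 1.

The types in Lemma 2 form a relatively compact family, because the offsets have bounded second moments. By bounded convergence, their limit points as $m\to\infty$ satisfy the centered equations. A finite cover of these limit points proves Lemma 2. ∎

### C. Proof of Lemma 3

In Steps 1–6, constants depend only on $\delta,\rho,\sigma,\lambda$. We replace $\delta$ by $n/m$ and $\rho$ by $\lfloor\rho m\rfloor/m$, which changes $(\tau,\vartheta)$ by $o(1)$. We write $\operatorname{avg}$ for the average over $i$.

**Step 1: the base point.** Put $k=\vartheta/\tau$ and
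$$f_1(k)=1-\frac{\rho+(1-\rho)\mathbb E(|\zeta_1|-k)_+^2}{\delta},\qquad f_2(k)=1-\frac{\rho+(1-\rho)\mathbb P(|\zeta_1|>k)}{\delta}.$$
Then (8) reads $\tau^2f_1=\sigma^2$ and $\tau kf_2=\lambda$. Both functions increase from $1-1/\delta$ to $1-\rho/\delta$, and $f_2=f_1-\tfrac k2\,df_1/dk$. Where $f_2>0$,
$$\frac d{dk}\log\frac{kf_2}{\sqrt{f_1}}=\frac{f_2}{kf_1}+\frac1{f_2}\frac{df_2}{dk}>0.$$
The ratio $kf_2/\sqrt{f_1}$ runs from $0$ to $\infty$ there. So (8) has a unique positive solution, and its Jacobian is nonsingular.

Choose sets $N_t^0$ of size $\rho m$ with $|N_t^0\triangle N_t|\le\kappa m+1$, and let $b^0_{t,i}=1\{i\in N_t^0\}$. The *frozen recursion* is (3) with $x=0$ and with every $b_t$ replaced by $b_t^0$. The *base point* is $(\mu,\Lambda,\Theta)=(0,\tau I,\vartheta I)$. A superscript $0$ marks the variables of the frozen recursion at the base point.

Let $\pi_{t,i}=1$ on $N_t^0$ and $\pi_{t,i}=\mathbb P(|\zeta_1|>k)$ elsewhere. We also write $\pi_t$ for the corresponding diagonal matrix. With $k_0=\lambda/\vartheta$, we have $\operatorname{avg}\pi_t=\delta(1-k_0)$.

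**Step 2: a resolvent estimate.** Put
$$\Gamma=k_0(\pi_t^{-1}-I),\qquad H_t=(\Gamma+A'A)^{-1},\qquad R_t=\pi_t^{-1}(k_0H_t-\pi_t)\pi_t^{-1}.$$
We claim that, outside probability $e^{-cm}$ with $c=c(\epsilon)>0$,
$$\|A\|+\|H_t\|+\|R_t\|\le C,\qquad \|(R_t)_{B,B'}\|\le C\epsilon^{1/4}\quad\text{for all } |B|,|B'|\le\epsilon m. \tag{17}$$

On the event (13) with $\delta'>\rho$, the matrix $H=H_t$ is bounded and Lipschitz in $A$. Its mean on this event is diagonal, by symmetry under sign changes of the columns. Let $H^{(i)}$ be the resolvent without column $A_i$. The Schur complement formula gives
$$1/H_{ii}=\Gamma_{ii}+A_i'(I-A_{-i}H^{(i)}A_{-i}')A_i=\Gamma_{ii}+\hat k+o_{\mathbb P}(1),$$
where $\hat k=n^{-1}\operatorname{tr}(I-AHA')$. Here the middle matrix lies between $0$ and $I$, is independent of $A_i$, and differs from $I-AHA'$ by rank one. Hence
$$\hat k=1-\frac1n\sum_i(1-\Gamma_{ii}H_{ii})=1-\frac1n\sum_i\frac{\hat k}{\Gamma_{ii}+\hat k}+o_{\mathbb P}(1).$$

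Without the error term, the right side is nonincreasing in $\hat k$, and $k_0$ solves the equation. Thus $\hat k\to k_0$, and the mean of $H$ is $\pi_t/k_0+o(1)$ in operator norm.

By Lipschitz extension and concentration, a bilinear form of $H$ in unit vectors deviates by $\epsilon^{1/4}$ with probability at most $2e^{-\sqrt\epsilon\,m/C}$. The $1/4$-nets of pairs of $\epsilon m$-sparse unit vectors have size at most $e^{C\epsilon\log(1/\epsilon)m}$. A union bound proves (17).

**Step 3: decay of dependence.** Consider the probability densities proportional to $(1+|y|)^je^{-y^2/2}$ for $j=0,1,2$. Choose $a>0$ so that each gives mass at most $e^{-2a}$ to every set of Lebesgue measure at most $4\vartheta/\tau$. Define
$$\omega(j)=\frac{e^{-a|j|}}{(1+|j|)^2},\qquad |X|_{\rm s}=\max_{t,s}\frac{|X_{ts}|}{\omega(t-s)},\qquad \|y\|_*=\frac1{\sqrt m}\max\Big(\|y\|,\ \epsilon^{-1/16}\max_{|B|\le\epsilon m}\|y_B\|\Big).$$
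Since $\omega*\omega\le C\omega$, we have $|XY|_{\rm s}\le C|X|_{\rm s}|Y|_{\rm s}$. We work in the closed convex set
$$\mathcal B=\big\{\max_t\|\mu_t\|_*\le\epsilon^2,\quad |\Lambda-\tau I|_{\rm s}\le\epsilon,\quad |\Theta-\vartheta I|_{\rm s}\le\epsilon\big\}.$$

For one copy of (3), put
$$u_t=\sum_{j<t}(\Lambda_{tj}\zeta_j-\Theta_{tj}v_j),\qquad \iota_t=1\{b_t=0,\ |z_t|<\Theta_{tt}\}.$$
Then $z_t=x_t+\mu_t+u_t+\Lambda_{tt}\zeta_t$, and
$$|u_t|\le\epsilon\sum_{j<t}\omega(t-j)(1+|\zeta_j|). \tag{18}$$

Fix $s\ge0$. Run a starred copy with $\zeta_1,\dots,\zeta_s$ resampled and with any initial bit. Write $\Delta f=f-f^*$. Let $M$ be a product of at most two factors of the form $1+|\zeta_j|$ or $1+|\zeta_j^*|$. We claim that for $t>s$,
$$\mathbb EM|\Delta u_t|\le C\epsilon\,\omega(t-s),\qquad \mathbb EM(|\Delta b_t|+|\Delta v_t|+|\Delta\iota_t|)\le C\omega(t-s). \tag{19}$$

Tilt the measure by $M$. The Gaussian inputs remain independent, and each has one of the three densities above. Under the tilted measure, integrating over $\zeta_t$ gives
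$$\begin{aligned}
\mathbb E|\Delta b_{t+1}|&\le e^{-2a}\mathbb E|\Delta b_t|+C\mathbb E|\Delta u_t|,\\
\mathbb E(|\Delta v_t|+|\Delta\iota_t|)&\le2\mathbb E|\Delta b_t|+C\mathbb E|\Delta u_t|.
\end{aligned}$$
The definition of $u_t$ gives
$$\mathbb E|\Delta u_t|\le C\epsilon\,\omega(t-s)+\epsilon\sum_{s<r<t}\omega(t-r)\mathbb E|\Delta v_r|.$$
Thus $\xi=\max_{t>s}\mathbb E|\Delta u_t|/\omega(t-s)$ satisfies $\xi\le C\epsilon(1+\xi)$, which proves (19).

Call $i$ *settled* at $t\ge2$ if either $b_t^0=0$ and $x_{t-1}=x_t=0$, or $b_t^0=1$ and $|x_{t-1}|\ge2\alpha$. At $t=1$, require $b_1=b_1^0=1\{x_1\ne0\}$. Call $i$ *calm* at $t$ if it is settled and $|\mu_{t-1,i}|,|\mu_{t,i}|\le\epsilon$, where $\mu_0=0$. At each time, the unsettled fraction is at most $C\epsilon^6$, and the fraction that is not calm is at most $C\epsilon^2$.

If $x_t=0$ or $|x_t|\ge2\alpha$, a wrong decision requires $|z_t-x_t|\ge\alpha/2$. Hence, in that case,
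$$|b_{t+1}-1\{x_t\ne0\}|\le C\alpha^{-1}(|\mu_t|+|u_t|+|\zeta_t|). \tag{20}$$
In particular, if $i$ is calm at $t$, then
$$\mathbb E|b_t-b_t^0|\le C/\alpha,\qquad \mathbb E(|v_t-v_t^0|+|\iota_t-\iota_t^0|)\le C\epsilon. \tag{21}$$

**Step 4: expansion of the covariances.** Put $P=\operatorname{avg}\mathbb E[v\zeta']$ and $Q=\operatorname{avg}\operatorname{Cov}(v)$. Let $P^{\rm lin}$ and $Q^{\rm lin}$ be the first-order Taylor polynomials, at the base point, of the same matrices for the frozen recursion. We show that on $\mathcal B$,
$$|P-P^{\rm lin}|_{\rm s}+|Q-Q^{\rm lin}|_{\rm s}\le C\epsilon^2. \tag{22}$$

Let $1\le s<t$, and let $U$ be $\zeta_s$ or $v_s$. Give the starred copy the same initial bit. Then $\operatorname{Cov}(v_t,U)=\mathbb E[U\Delta v_t]$, which is $O(\omega(t-s))$ for every $i$. If $i$ is calm at $t$, the integral of $\Delta v_t$ over $\zeta_t$ equals
$$\frac{1-\pi_t}\vartheta\Delta u_t+O\Big(|\Delta b_t|+\big(\epsilon+|u_t|+|u_t^*|+|b_t-b_t^0|\big)|\Delta u_t|\Big).$$
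Also, $|\Delta b_t|\le|\Delta b_t|(|b_t-b_t^0|+|b_t^*-b_t^0|)$. Using (18)–(20) and $\alpha\ge\epsilon^{-7}$, we obtain for calm $i$
$$\operatorname{Cov}(v_t,U)=\frac{1-\pi_t}\vartheta\operatorname{Cov}(u_t,U)+O(\epsilon^2\omega(t-s)). \tag{23}$$

It follows that $\operatorname{avg}|\operatorname{Cov}(v_t,U)|\le C\epsilon\,\omega(t-s)$. Now expand $u_t$ in (23). By this last bound, the terms at times other than $s$ contribute $O(\epsilon^2\omega(t-s))$ on average. Apply (21) to the term at time $s$. This gives
$$\operatorname{avg}\operatorname{Cov}(v_t,U)=\operatorname{avg}\Big[\frac{1-\pi_t}\vartheta\operatorname{Cov}(\Lambda_{ts}\zeta_s-\Theta_{ts}v_s^0,\,U^0)\Big]+O(\epsilon^2\omega(t-s)). \tag{24}$$
The leading term is the $(t,s)$ entry of $P^{\rm lin}$ or $Q^{\rm lin}$.

For the diagonal entries and calm $i$, replacing $b_t$ by $b_t^0$ costs $C/\alpha$. The conditional means of $v_t\zeta_t$ and $v_t^2$ are then functions of $(\Lambda_{tt},\Theta_{tt},\mu_t+u_t)$. They have bounded second derivatives and are even in the last argument. Since $\mathbb E(\mu_t+u_t)^2+(\mathbb Ev_t)^2\le C\epsilon^2$, Taylor's theorem completes the proof of (22).

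Write (6) as $F=(F_1,F_2)=0$, where
$$\begin{aligned}
F_1&=\delta(\Lambda\Lambda'-\sigma^2I)-(\Lambda\Lambda'-\Theta P\Lambda'-\Lambda P'\Theta'+\Theta Q\Theta'),\\
F_2&=\delta(I-\lambda\Theta^{-1})\Lambda-(\Lambda-\Theta P).
\end{aligned}$$
Identify the symmetric matrix $F_1$ with its lower triangle. For the frozen recursion, $F$ vanishes at the base point, and so does its $\mu$-derivative, by symmetry. Let $\mathcal L$ be its derivative there in $(\Lambda,\Theta)$. The map $\mathcal L$ acts separately on each position $(t,s)$.

On the diagonal, $\mathcal L$ is invertible by Step 1. For $s<t$, (24) and $\operatorname{avg}\pi_t=\delta(1-k_0)$ give
$$\begin{aligned}
\dot F_{1,ts}&=\tau\big(\delta-\operatorname{avg}[\pi_t\pi_s]\big)\dot\Lambda_{ts}+\operatorname{avg}\big[\pi_t\mathbb Ev_s^0h_s^0\big]\dot\Theta_{ts},\\
\dot F_{2,ts}&=\big(\delta\lambda\tau/\vartheta^2+\operatorname{avg}[\pi_t\mathbb Ev_s^0\zeta_s]\big)\dot\Theta_{ts}.
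\end{aligned}$$
Here $\operatorname{avg}[\pi_t\pi_s]\le\delta(1-k_0)$ and $\mathbb Ev_s^0\zeta_s\ge0$. So all the $2\times2$ blocks of $\mathcal L$ have uniformly bounded inverses.

**Step 5: derivatives.** Fix $i$. Let $O$ be one of $\mathbb Ev_t$, $\operatorname{Cov}(v_t,\zeta_s)$ or $\operatorname{Cov}(v_t,v_s)$, with $s\le t$, and with $s=t$ in the first case. Let $\partial$ be the derivative in $\mu_r$, $\Lambda_{rq}$ or $\Theta_{rq}$, with $q\le r$, and with $q=r$ for $\mu_r$. By causality, only $r\le t$ matters.

Put $\mathsf d=(t-r)+(q-s)_+$. Let $\partial O^0$ be the frozen derivative at the base point. We claim that on $\mathcal B$,
$$|\partial O|+|\partial O^0|\le Ce^{-a\mathsf d/16},\qquad |\partial O-\partial O^0|\le Ce^{-a\mathsf d/32}\big(\epsilon^{1/8}+1\{i\in B\}\big). \tag{25}$$
Here $B$ is the set of indices that are not calm at one of $t,s,r,q$, so $|B|\le C\epsilon^2m$.

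Encode the path by $\hat x+\vartheta v$. Given $b_1$, the variables $\hat x,v,b,\iota$ are functions of this vector that do not depend on the parameters. The map to $\zeta=\Lambda^{-1}(\hat x+\Theta v-x-\mu)$ is a triangular bijection. So the path has density
$$(2\pi)^{-L/2}e^{-\|\zeta\|^2/2}\prod_j(\Theta_{jj}/\vartheta)^{\iota_j}/\Lambda_{jj}.$$
With $Y=(\Lambda')^{-1}\zeta$, the logarithmic derivatives of the density in $\mu_r$, $\Lambda_{rq}$ and $\Theta_{rq}$ are
$$Y_r,\qquad Y_r\zeta_q-1\{r=q\}/\Lambda_{rr},\qquad -Y_rv_q+1\{r=q\}\iota_r/\Theta_{rr}.$$

Thus $\partial O$ is a joint cumulant, of order two or three, of one of these variables and the variables in $O$. When $O$ contains $\zeta_s$, there is also the term $\operatorname{Cov}(v_t,\partial\zeta_s)$. This term is zero, or a bounded multiple of $\operatorname{Cov}(v_t,\zeta_q)$ or $\operatorname{Cov}(v_t,v_q)$ with $q\le r\le s$. So it is $O(\omega(t-q))$.

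By (19) and the Neumann series for $\Lambda^{-1}$, each of $v_j,\iota_j,\zeta_j,Y_j$ is within $Ce^{-al/4}$ in $L^4$ of a function of $\zeta_{j-l},\dots,\zeta_{j+l}$. The points $s$ and $t$ and the interval $[q,r]$ leave at most two gaps, of total length $\mathsf d$. If $\mathsf d>0$, take the largest integer $l<\mathsf d/4$. The approximating variables then split into two independent groups across the larger gap, so their cumulant vanishes. Hölder's inequality gives the first bound in (25).

For $i\notin B$, (21) shows that all these variables are within $C\epsilon^{1/4}$ in $L^4$ of their base values. Hence $|\partial O-\partial O^0|\le C\epsilon^{1/4}$. The geometric mean of this bound and the first one gives the second bound in (25).

**Step 6: a contraction.** Define
$$d_t=(I-\pi_t)\mu_t-\vartheta\bar v_t,\qquad g_t=\sum_{s\le t}(\Theta-\vartheta I)_{ts}\bar v_s.$$
Then $\bar h_t=\pi_t\mu_t+d_t-g_t$, and (7) becomes
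$$(\Gamma+A'A)(\pi_t\mu_t+d_t)=k_0\pi_t^{-1}d_t+A'Ag_t.$$
So the solutions of (6)–(7) are the fixed points of the map $\mathcal T$ given by
$$\mu_t\mapsto R_td_t+\pi_t^{-1}H_tA'Ag_t,\qquad (\Lambda,\Theta)\mapsto(\Lambda,\Theta)-\mathcal L^{-1}F.$$

Let $a_0=a/128$ and $|X|_{\rm w}=\max_{t,s}e^{a_0(\max(t,s)+|t-s|)}|X_{ts}|$. Measure perturbations in the norm
$$\max\big(\max_te^{a_0t}\|\dot\mu_t\|_*,\ |\dot\Lambda|_{\rm w},\ |\dot\Theta|_{\rm w}\big). \tag{26}$$
Summing the series directly gives
$$|XY|_{\rm w}+|YX|_{\rm w}\le C|X|_{\rm s}|Y|_{\rm w},\qquad \sum_{q\le r\le t}e^{-a\mathsf d/32}e^{-a_0(2r-q)}\le Ce^{-a_0(2t-s)}. \tag{27}$$

Consider a perturbation of norm one. By (25), (27) and Cauchy–Schwarz in $i$, the variations of $P$ and $Q$ differ from their frozen base values by at most $C\epsilon^{1/8}$ in $|\cdot|_{\rm w}$. The coefficients in the derivative of $F$ are within $C\epsilon$ of their base values in $|\cdot|_{\rm s}$. So the second component of $\mathcal T$ varies by at most $C\epsilon^{1/8}$.

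By symmetry, the frozen Taylor polynomial of $\vartheta\bar v_t$ is $(I-\pi_t)\mu_t$. The derivatives of $d_t$ therefore obey the second bound in (25). Suppose $|c_i|\le\epsilon^{1/8}+1\{i\in B\}$. Split the vector $(c_iy_i)_i$ into its parts off and on $B$, and use (17). This gives
$$\|R_t(c_iy_i)_i\|_*\le C\big(\epsilon^{1/8}\epsilon^{-1/16}+\epsilon^{1/16}+\epsilon^{1/4}\big)\|y\|_*\le C\epsilon^{1/16}\|y\|_*.$$
This handles the derivatives in $\mu$. For the derivatives in $\Lambda$ and $\Theta$, use $\|R_t(c_i)_i\|_*\le C\epsilon^{1/16}$.

By (21), $\|\bar v_s\|\le C\epsilon\sqrt m$, so $\|\dot g_t\|\le C\epsilon e^{-a_0t}\sqrt m$. Altogether, $\mathcal T$ has Lipschitz constant at most $C\epsilon^{1/16}\le1/2$ on $\mathcal B$ in the norm (26). The same estimates without time weights show that, for fixed $(\Lambda,\Theta)$, its first component is $1/2$-Lipschitz in $\max_t\|\mu_t\|_*$.

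It remains to check that $\mathcal T$ maps $\mathcal B$ into itself. By (22), its second component is within $C\epsilon^2$ of $(\tau I,\vartheta I)$ in $|\cdot|_{\rm s}$.

For the first component, set $\mu=0$ and compare with the frozen recursion $v^{\rm fr}$ at the same $(\Lambda,\Theta)$. It has mean zero, since it is odd in $\zeta$. Put $\xi_t^2=\operatorname{avg}(\mathbb E|v_t-v_t^{\rm fr}|)^2$. By (20) and the bound on the unsettled fraction,
$$\xi_t\le C(\epsilon^3+\alpha^{-1})+C\epsilon\max_{s<t}\xi_s.$$
Hence $\|\bar v_t\|\le C\epsilon^3\sqrt m$. At $\mu=0$, the first component therefore has $\|\cdot\|_*$-norm at most $C\epsilon^{3-1/16}\le\epsilon^2/2$. The unweighted Lipschitz bound gives $\epsilon^2$ on all of $\mathcal B$.

By Banach's theorem, $\mathcal T$ has a fixed point in $\mathcal B$. This proves claim 1.

**Step 7: the initial set.** Change $T_1$ while keeping the parameters fixed. By (19) with no resampling, $\mathbb Ev_t$ and $\mathbb Ev_t\zeta_s$ change by $O(\omega(t))$. The covariance $\operatorname{Cov}(v_t,v_s)$ changes by at most
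$$C\min(\omega(s),\omega(t-s))\le Ce^{-at/2}.$$
So the two maps $\mathcal T$ differ in the norm (26) by at most a constant that depends on $\epsilon$ but not on $L$ or $m$. Their fixed points differ by at most twice that constant.

The predicted squared error is
$$\|\bar h_L\|^2/m+\delta\big((\Lambda\Lambda')_{LL}-\sigma^2\big). \tag{28}$$
By (25) and (27), it changes by $O(e^{-a_0L})$.

For a bounded statistic, $\varphi(x_t,\hat x_t,b_{t+1})$ is a fixed function of the encoded path, and it obeys the same coupling bound (19) as $v_t$. The first bound in (25) therefore applies to its mean, which also changes by $O(e^{-a_0L})$. This proves claim 2.

Finally, at most $\kappa m$ indices have $0<|x_{L,i}|<2\alpha$. Averaging (20) over the others bounds the predicted fraction of misses plus extras by $\kappa+C/\alpha\le C_0\epsilon^7$. On $\mathcal B$, (28) equals $\delta(\tau^2-\sigma^2)+O(\epsilon)$. This proves claim 3. ∎
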